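# Round-Optimal Parallel Algorithm with Linear Queries for Non-Monotone Submodular Maximization under Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized parallel algorithm for maximizing a non-monotone submodular function on $n$ elements under a knapsack constraint. For every fixed $\epsilon>0$ and large $n$, it has approximation factor $9/4+\epsilon$, uses $(1+\epsilon)\ln n/\ln\ln n$ adaptive rounds, and makes $O(n)$ queries. This improves all three guarantees of Tran, Pham, Ha and Pham, who obtained factor $7+\epsilon$ with $O(\log n)$ rounds and $\tilde O(nk)$ queries, where $k$ is the largest size of a feasible set. Both complexities are optimal for constant-factor approximation, and the number of rounds is optimal even in its leading constant. The main tool is a sieve with rapidly growing sampling rates and a moving threshold. It leaves a pool of small expected cost on which a constant number of further rounds suffices.

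## 1 Introduction

Submodular Maximization under a Knapsack constraint (SMK) models budgeted selection with diminishing returns. In applications such as revenue maximization, data summarization and weighted cut, adding an element can lower the value, so the objective is not monotone.

An instance consists of a ground set $V$ of size $n$, a non-negative submodular function $f$ given by a value oracle, positive costs $c(e)$, and a budget $B$. The goal is to maximize $f(S)$ subject to $c(S)\le B$.

A parallel algorithm is measured by its number of queries and by its *adaptivity*, the number of sequential rounds in which it asks them. The best published factor with $O(\log n)$ adaptivity is $7+\epsilon$, due to Tran et al. [20]. Table 1 shows three remaining gaps. The factor is far from the sequential ones, the number of queries can be quadratic, and the adaptivity exceeds the $\Omega(\log n/\log\log n)$ lower bound of [6]. *Can one algorithm use the fewest possible rounds and queries while coming close to the sequential factor?*

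| Reference | Factor | Adaptivity | Queries |
|---|---|---|---|
| Aggarwal and Lu [2] | $2.25+\epsilon$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| Aggarwal and Du [1] | $2.155+\epsilon$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| Pham et al. [19], Liu and Zhang [15] | $4+\epsilon$ | $O(n)$ | $O(n)$ |
| Ene et al. [14] | $e+\epsilon$ | $O(\log^2 n)$ | $\mathrm{poly}(n)$ |
| Amanatidis et al. [4] | $9.465+\epsilon$ | $O(\log n)$ | $\tilde O(n^2)$ |
| Cui et al. [12] | $8+\epsilon$ | $O(\log n)$ | $\tilde O(nk)$ |
| Tran et al. [20] | $7+\epsilon$ | $O(\log n)$ | $\tilde O(nk)$ |
| **MTS (this work)** | $2.25+\epsilon$ | $(1+\epsilon)\frac{\ln n}{\ln\ln n}$ | $O(n)$ |

*Table 1: Algorithms for non-monotone SMK, for fixed $\epsilon$. The notation $\tilde O$ hides polylogarithmic factors.*

**Our contributions.** The Moving Threshold Sieve (MTS) attains the last row of Table 1 (Theorem 4.1). No constant factor is possible with $o(n)$ queries, or with polynomially many queries in $(1-\epsilon)\ln n/\ln\ln n$ rounds (Section 5). The achievable ratio therefore jumps from $0$ to at least $4/9-\epsilon$ at $\ln n/\ln\ln n$ rounds.

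Our factor also improves the published $4+\epsilon$ for linear queries with unrestricted adaptivity. It does not reach the best sequential factor. The hidden constants grow at least exponentially in $1/\epsilon$, so the result is theoretical and we report no experiments.

**New technical approach.** Threshold sampling usually removes a constant fraction of the candidates per round. We instead multiply an element's sampling rate by about $t^{1-\epsilon}$ when it passes a density test in round $t$, and halve the rate when it fails. The samples are too large to keep. However, an element is dropped only after many failures, so a small random subset of the rounds explains almost every drop.

Repeating a full sieve for a sequence of thresholds would lose the leading constant. We therefore cut one sieve into short calls and let its threshold move. The threshold rises as the solution grows, and it falls when a guess says that part of the optimum was dropped. A potential argument shows that the selected elements pay for the dropped ones.

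## 2 Related Works

Among sequential algorithms, the ratio $0.401$ of Buchbinder and Feldman [7] was raised to $4/9$ by Aggarwal and Lu [2] and to $2\sqrt3-3$ by Aggarwal and Du [1]. A recent preprint [18] determines the optimal threshold for the continuous problem over down-closed sets. Polynomially many queries cannot give ratio $0.4705$, even under a cardinality constraint [2]. With linear queries, ratio $1/4-\epsilon$ is known with randomization [19] and without it [15].

Balkanski and Singer [6] introduced adaptivity. For non-monotone SMK, Ene et al. [14] use the multilinear extension, while [4, 12, 20] use threshold sampling.

We borrow several ideas:

- Prefix queries come from adaptive sequencing [5], and reweighting of violators from Clarkson [11].
- Keeping accepted elements at random is used in [3, 12].
- Our quadratic potential resembles the drift-plus-penalty method [17].
- The last phase rests on the $4/9$ inequality of [2] and online gradient ascent [21], with a preprocessing step similar to that of [9].
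- Replacing an optimal element by a cheap element of guessed gain follows Ene and Nguyen [13].
- Our estimator adapts the self-scaling threshold of Chen, Dey and Kuhnle [10].

## 3 Preliminaries

Write $f(e\mid S)=f(S\cup\{e\})-f(S)$, which is $0$ for $e\in S$. Submodularity means that $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. We assume $c(e)\le B$ for all $e$, and we allow $f(\emptyset)>0$.

Let $\mathsf{OPT}(V')$ be the best value of a feasible subset of $V'$, and let $\mathsf{OPT}=\mathsf{OPT}(V)$. Fix an order on $V$, and let $W_{<e}$ be the elements of $W$ that precede $e$. Put $u^+=\max\{u,0\}$.

**Definition 1 (Adaptivity [6]).** An algorithm has adaptivity $r$ if its queries form $r$ batches, each depending only on its random choices and the answers to earlier batches.

Throughout, $\epsilon\le1/10$ is a constant with $1/\epsilon$ an integer. Asymptotic notation may depend on $\epsilon$, and $n$ is sufficiently large in terms of $\epsilon$. Smaller instances can be solved exhaustively in one round. We set
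$$\delta=\epsilon^3,\qquad a=\epsilon^{-4},\qquad q=a+1/\delta=(1+\epsilon)a,\qquad \rho=\delta/q,\qquad \sigma=\epsilon\rho .$$

We use three tools.

**Random perturbation.** The first is standard.

**Lemma 1.** *Let $g$ be non-negative and submodular, and let $T$ be a fixed set. Suppose a random set $S$ omits each element of $T$ with probability at most $p$ and contains each other element with probability at most $p'$. Then $\mathbb E[g(S)]\ge(1-p-p')g(T)$. No independence is needed.*

*Proof.* Let $y_e=\Pr[e\in S]$. Convexity of the Lovász extension [16] gives $\mathbb E[g(S)]\ge\int_0^1 g(\{e:y_e>\theta\})\,d\theta$. The level set equals $T$ for $p'<\theta<1-p$. ∎

**Trimming.** A *light instance* $(N,g)$ has at most $n$ elements, a non-negative submodular objective $g$, budget $1$, and costs in $(0,\delta]$. It is *normalized* if $g(S)\le1$ whenever $c(S)\le1$.

The procedure $\mathsf{Trim}(S)$ returns $S$ if $c(S)\le1$. Otherwise it lays out the elements of $S$ as consecutive arcs of lengths $c(e)$ on a circle of length $c(S)$. It returns those contained in a uniformly random window of length $1$. The result is always feasible.

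**Lemma 2.** *In a normalized light instance, every set $S$ satisfies*
$$g(S)\le\max\Big\{1,\frac{c(S)}{1-\delta}\Big\},\qquad \mathbb E[g(\mathsf{Trim}(S))]\ge g(S)-\frac{(c(S)-1+\delta)^+}{1-\delta}.$$

*Proof.* Both claims are clear if $c(S)\le1$. Otherwise each element is kept with probability at least $(1-\delta)/c(S)$. Lemma 1 gives $1\ge\mathbb E[g(\mathsf{Trim}(S))]\ge(1-\delta)g(S)/c(S)$, which proves the first claim. The expected loss is at most $(c(S)-1+\delta)\,g(S)/c(S)$, which proves the second. ∎

**A first-order inequality.** Let $h$ be non-negative and submodular on a set $P$, and let $x\in[0,1]^P$. Number the elements $1,\dots,s$ so that $x_i(1-x_i)$ is non-decreasing. Let $X$ contain each $i$ independently with probability $p_i=x_i/(1+x_i)$. Put $X_i=X\cap\{1,\dots,i\}$ and
$$G_i=(1-p_i)\,h(i\mid X_{i-1})+p_i\,h\big(i\mid X_{i-1}\cup\{i+1,\dots,s\}\big).\tag{1}$$

**Lemma 3 (after Aggarwal and Lu [2]).** *For every $T\subseteq P$,*
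$$h(T)+h(\emptyset)\le\tfrac94\,\mathbb E[h(X)]+\mathbb E\langle G,\mathbf 1_T-x\rangle .$$

The term $h(\emptyset)$ is essential for us, so Appendix B proves this form.

## 4 Proposed Algorithm

MTS first finds the scale of $\mathsf{OPT}$ using the subroutine $\mathsf{Reduce}$ of Appendix A. This returns a number $\Phi$ and a small set $V_0$. Roughly, either $\Phi$ estimates $\mathsf{OPT}$ or $V_0$ contains a nearly optimal solution.

**Algorithm 1: MTS**

1. Let $\Delta=\max\{f(\emptyset),\max_e f(\{e\})\}$. If $\Delta=0$, return $\emptyset$.
2. Run $8/\epsilon^3$ independent copies of $\mathsf{Reduce}$ in parallel. Let $\Phi^*$ be the largest number returned, and let $V_0$ be the set returned by the first copy.
3. In parallel, run $\mathsf{Core}(V,2^i\Phi^*/4)$ for $0\le i\le\lceil\log_2(8/\epsilon^2)\rceil$ and $\mathsf{Core}(V_0,2^i\Delta)$ for $0\le i\le\lceil\log_2n\rceil$.
4. Return the best result.

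Given a guess $\Gamma$ of the optimal value, $\mathsf{Core}$ tries a constant number of substitutes for the expensive optimal elements. Each leaves a light instance.

**Algorithm 2: $\mathsf{Core}(V',\Gamma)$**

1. Set $\mathcal H=\{\emptyset\}$ and repeat the following $\epsilon^{-4}$ times. For each current $H\in\mathcal H$ and each $v\in\{0,\epsilon^5\Gamma,2\epsilon^5\Gamma,\dots,\Gamma\}$, list the $\epsilon^{-5}$ cheapest $e\in V'\setminus H$ with $f(e\mid H)\ge v$, or all of them if there are fewer. Add each $H\cup\{e\}$ to $\mathcal H$.
2. For each feasible $H\in\mathcal H$ in parallel, put $B'=B-c(H)$, $N=\{e\in V'\setminus H:c(e)\le\delta B'\}$ and $g(S)=f(H\cup S)/\Gamma$. If $N=\emptyset$, let $S_H=\emptyset$. Otherwise divide the costs by $B'$ and let $S_H=\mathsf{Light}(N,g)$.
3. Return the best set $H\cup S_H$.

The procedure $\mathsf{Light}$ maintains a candidate list $L$, a pool $U$, a partial solution $Z\subseteq U$, and a guess $\beta$ of the cost of the optimal elements dropped so far.

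**Algorithm 3: $\mathsf{Light}(N,g)$**

1. Start one branch with $L=N$, $Z=U=\emptyset$ and $\beta=0$.
2. Repeat $q$ times, in all branches in parallel. Compute $(I,Z,U)\leftarrow\mathsf{Sieve}(L,Z,U,\beta)$ with fresh randomness. Unless the call aborts, split the branch in two:
   - *Advance:* set $L\leftarrow I$.
   - *Retry:* set $L\leftarrow L\setminus U$ and $\beta\leftarrow\beta+\delta$.
3. Return the best of $\emptyset$ and the sets $\mathsf{Boost}(Z,U)$ over all final branches.

For the sieve, define
$$b_t=t^{1-\epsilon},\qquad \Pi_t=2^{-t}\prod_{1\le s\le t-b_t/\epsilon}(1+\delta b_s),\qquad \lambda=\Big(\frac{\epsilon}{2^qn}\Big)^{1/a}.$$
Let $R$ be the least $t\ge1$ with $4t/(\rho\Pi_t)\le\lambda$. Since $b_t/\epsilon=o(t)$, we have $\ln\Pi_t\ge(1-\epsilon-o(1))\,t\ln t$. Hence
$$R\le\frac{1+o(1)}{(1-\epsilon)a}\cdot\frac{\ln n}{\ln\ln n},\qquad \sum_{t\ge1}\frac t{\Pi_t}=O(1).\tag{2}$$

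**Algorithm 4: $\mathsf{Sieve}(L,Z,U,\beta)$**

1. Set $I=L$. Give each $e\in L$ the rate $x_e=x_e^0:=\min\{1,1/(|L|c(e))\}$.
2. For $t=1,\dots,R$:
   1. Independently *sample* each $e\in I$ with probability $\min\{1,x_e\}$, and *mark* each sampled element with probability $\rho$. Let $W$ be the marked set.
   2. In one round, query $\mu_e=g(e\mid Z\cup W_{<e})$ for all $e\in I$.
   3. Scan $I$ in order. On reaching $e$, let $\tau=(c(Z)-\beta)^+/\epsilon^2$ for the current $Z$. Say that $e$ *passes* if $\mu_e>\tau c(e)$ and *fails* otherwise.
      - If $e$ passes and is sampled, move it from $I$ to $U$. If it is marked, also add it to $Z$. If now $c(Z)>1+3\epsilon$, abort the branch.
      - If $e$ passes and is not sampled, multiply $x_e$ by $1+\delta b_t$.
      - If $e$ fails, halve $x_e$. If it has now failed at least $b_t/\epsilon$ times in this call, *drop* it from $I$.
3. Return $(I,Z,U)$.

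**Algorithm 5: $\mathsf{Boost}(Z,U)$**

1. Put each element of $U\setminus Z$ independently into $A$, $F$ or $P$, with probabilities $\sigma$, $\sigma$ and $1-2\sigma$. Define $h(S)=g(Z\cup A\cup S)$ on $P$.
2. For $i\in P$, let $w_i=\max\{h(i\mid\emptyset),\,-h(i\mid P\setminus\{i\}),\,1/n\}$. Let $K=\{x\in[0,1]^P:\langle c,x\rangle\le1+3\epsilon-c(Z)\}$.
3. Start with $x=0$ and repeat the following $\sigma^{-4}$ times. Draw $X$ and compute $G$ as in (1). Replace $x$ by the projection of $(x_i+\sigma^2G_i/w_i)_{i\in P}$ onto $K$ in the norm $\|y\|^2=\sum_iw_iy_i^2$.
4. Take the set $X$ of a uniformly random iteration and return $\mathsf{Trim}(Z\cup A\cup X)$.

We begin the analysis with a single call of $\mathsf{Sieve}$. The abort rule ensures that $c(Z)\le1+3\epsilon+\delta<2$ at all times. After an abort we regard $I$ and $L$ as empty.

**Lemma 4.** *Fix the input of a call, and let $u_e$ be the probability that $e\in L$ enters $U$ during it.*

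*a) The element $e$ enters $Z$ with probability $\rho u_e$.*

*b) $\sum_t b_t^{-1}\Pr[e\text{ is marked and fails in round }t]\le2\rho(x_e^0+\delta u_e)$.*

*c) The output satisfies $\mathbb E|I|\le\lambda|L|$, and the call makes $O(|L|)$ queries in expectation.*

*Proof.* Whether the scan reaches $e$, and whether $e$ passes, depend only on earlier rounds and on the coins of elements before $e$. They are therefore independent of the current coins of $e$. This proves a).

Let $\pi_e$ be the sum of $\min\{1,x_e\}$ over the rounds in which $e$ passes, with rates taken before their update. The same independence gives $\mathbb E[\pi_e]=u_e$.

For b), follow the non-negative quantity $x_e/b_t$, which starts at $x_e^0$. A rate grows only when its element is not sampled, so only when $x_e<1$. Thus a pass adds at most $\delta\min\{1,x_e\}$ to the quantity. A failure subtracts $x_e/(2b_t)$, and increasing $t$ cannot increase it. Therefore
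$$\sum_{t:\ e\text{ fails}}\frac{x_e}{b_t}\le2x_e^0+2\delta\pi_e .$$
Given the history, a failing element is marked with probability at most $\rho x_e$. Taking expectations proves b).

For c), an element still in $I$ after round $t$ has failed fewer than $b_t/\epsilon$ times. Its rate is then at least $x_e^0\Pi_t$. Its rate is also at most $x_e^0+t\pi_e$. By Markov's inequality, it remains in $I$ with probability at most $(1+tu_e/x_e^0)/\Pi_t$.

Part a) and $c(Z)<2$ give $\sum_eu_ec(e)\le2/\rho$. Since $1/x_e^0\le1+|L|c(e)$, it follows that $\sum_eu_e/x_e^0\le3|L|/\rho$. So after round $t$,
$$\mathbb E|I|\le\frac{4t|L|}{\rho\Pi_t}.$$
Each round makes at most $2|I|$ queries. The choice of $R$ and (2) now prove c). ∎

For the next three lemmas, fix a normalized light instance and a set $Q\subseteq N$ with $c(Q)\le1$. We follow one *reference path* through the branches of $\mathsf{Light}$. Along it, the analysis declares some elements of $Q$ *settled*. Let $D$ be their total cost, initially $0$.

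After each call, consider the unsettled elements of $Q$ that it dropped.

- If settling all of them leaves $D<\beta+\delta$, settle them and follow *Advance*.
- Otherwise, settle them one at a time until $D\ge\beta+\delta$, and follow *Retry*.

Costs are at most $\delta$, so every call starts with
$$\beta\le D<\beta+\delta.\tag{3}$$
Between calls, every unsettled element of $Q$ lies in $L\cup U$. Since $\beta\le D\le1$, there are at most $1/\delta$ retries. Each branch is chosen before the next call draws its coins, so Lemma 4 applies conditionally to every call on the path.

We use the following notation:

- $d_j<2\delta$ is the cost settled after call $j$.
- $\tau_j$ is the value of $(c(Z)-\beta)^+/\epsilon^2$ at the end of call $j$. It bounds every threshold used in that call.
- $Q_U$ is the set of unsettled elements of $Q\cap U$ at the end of the path.

**Lemma 5.** *The reference path never aborts, and $c(Z)\le D+3\epsilon$ throughout. At its end,*
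$$\sum_j\tau_jd_j\le g(Z)-g(\emptyset)+3\epsilon .$$

*Proof.* Let $\varphi(u)=(u^+)^2/(2\epsilon^2)$, whose derivative is $\epsilon^{-2}$-Lipschitz. Consider the potential $\Psi=\varphi(c(Z)-D)$, initially $0$.

When $e$ is added to $Z$, submodularity and $\beta\le D$ give
$$g(e\mid Z)\ge\mu_e\ge\varphi'(c(Z)-D)\,c(e).$$
So $\Psi$ grows by at most $g(e\mid Z)+c(e)^2/(2\epsilon^2)\le g(e\mid Z)+\epsilon c(e)/2$. Settling never increases $\Psi$. Its total increase up to any moment is therefore at most $g(Z)-g(\emptyset)+\epsilon$.

Lemma 2 gives $g(Z)\le2$, so $\Psi\le9/2$. This means $c(Z)\le D+3\epsilon\le1+3\epsilon$, and no abort occurs.

Let $u=c(Z)-D$ at the end of call $j$, before settling. By (3), $\tau_j\le\varphi'(u)+\epsilon$. Hence
$$\tau_jd_j\le\varphi(u)-\varphi(u-d_j)+\frac{d_j^2}{2\epsilon^2}+\epsilon d_j\le\varphi(u)-\varphi(u-d_j)+2\epsilon d_j .$$
Sum over $j$. The total decrease of $\Psi$ is at most its total increase, and $\sum_jd_j\le1$. ∎

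The next lemma says that a second copy of $g(Z)$ compensates for everything lost from $Q$.

**Lemma 6.** *At the end of the reference path, $c(Z\cup Q_U)\le1+3\epsilon$, $\mathbb E[c(U)]\le2/\rho$, and*
$$\mathbb E\big[g(Z\cup Q_U)+g(Z)\big]\ge g(Q)+g(\emptyset)-18\epsilon .$$

*Proof.* The first claim follows from Lemma 5 and $D+c(Q_U)\le1$. The second follows by summing Lemma 4a over the path, which gives $\mathbb E[c(Z)]=\rho\,\mathbb E[c(U)]$.

The path contains at least $a$ advances. For each fixed sequence of branch choices with at least $a$ advances, Lemma 4c bounds the expected final size of $L$ by $n\lambda^a=\epsilon2^{-q}$. By a union bound over these sequences, the reference path ends with $L=\emptyset$ with probability at least $1-\epsilon$.

After the run, and only for the analysis, declare round $t$ of each call on the path a *witness round*, independently with probability $1/b_t$. Let $J$ consist of the elements that were marked and failed in some witness round.

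An element enters $U$ at most once, and each call has $\sum_ec(e)x_e^0\le1$. Summing Lemma 4 over the $q$ calls gives
$$\Pr[e\in Z\cup J]\le\rho+2\rho q+2\rho\delta\le\epsilon,\qquad \mathbb E[c(J)]\le2\rho q+2\rho\delta\,\mathbb E[c(U)]\le6\delta .$$

Call an element settled after call $j$ *witnessed* if it failed in a witness round of that call. An element dropped in round $t$ had at least $b_t/\epsilon$ failures by then. Conditional on the run, a settled element is therefore unwitnessed with probability at most $e^{-1/\epsilon}\le\epsilon$.

Let $Q'$ consist of $Q_U$ and the witnessed settled elements. Each element of $Q$ is missing from $Q'$ with probability at most $2\epsilon$. Lemma 1 and $g(Q)\le1$ give
$$\mathbb E[g(Q'\cup Z\cup J)]\ge g(Q)-3\epsilon.\tag{4}$$

We now bound this value from above. Start from $Z\cup Q_U$ and add the elements of $J$, in the order of their first marked failures in witness rounds. Every marked element of a witness round lies in $Z\cup J$. So when a new element $e$ is added, the current set contains the set on which its gain $\mu_e$ was measured. Its marginal gain is at most $\mu_e\le2c(e)/\epsilon^2$.

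Next add the witnessed settled elements. For the same reason, an element $e$ settled after call $j$ adds at most $\tau_jc(e)$. Elements already present add $0$ and also satisfy these bounds. Thus
$$g(Q'\cup Z\cup J)\le g(Z\cup Q_U)+\frac{2c(J)}{\epsilon^2}+\sum_j\tau_jd_j .$$
The middle term has expectation at most $12\epsilon$. Combining this with (4) and Lemma 5 completes the proof. ∎

The extra term $g(Z)$ in Lemma 6 matches the term $h(\emptyset)$ in Lemma 3. This is why restricting to the pool costs only $O(\epsilon)$ in the ratio.

**Lemma 7.** *The output $S$ of $\mathsf{Light}$ satisfies $\frac94\mathbb E[g(S)]\ge g(Q)+g(\emptyset)-44\epsilon$.*

*Proof.* Consider $\mathsf{Boost}$ at the end of the reference path. Let $M=\max_{S\subseteq U}g(S)$. Lemmas 2 and 6 give $\mathbb E[M]\le1+2\mathbb E[c(U)]\le5/\rho$.

We first bound $w(P)=\sum_{i\in P}w_i$. Submodularity and non-negativity give
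$$\sum_{i\in A}g\big(i\mid(Z\cup A)\setminus\{i\}\big)^+\le M,\qquad \sum_{i\in F}\Big(-g\big(i\mid(U\setminus F)\setminus\{i\}\big)\Big)^+\le M .$$
For the first bound, remove the elements with positive terms from $Z\cup A$. For the second, add the elements with positive terms to $U\setminus F$. In each case the value falls by at least the sum.

Given $Z$ and $U$, neither summand for $i$ depends on which of $A,F,P$ contains $i$. So each of the two sums, taken over $P$ instead, has conditional expectation at most $M/\sigma$. Therefore
$$\mathbb E[w(P)]\le2\mathbb E[M]/\sigma+1\le11/(\rho\sigma).$$

Let $T=Q_U\cap P$. Lemma 6 gives $\mathbf 1_T\in K$, and submodularity gives $|G_i|\le w_i$. Each update $x\mapsto x'$ thus satisfies
$$\|x'-\mathbf 1_T\|^2\le\|x-\mathbf 1_T\|^2-2\sigma^2\langle G,\mathbf 1_T-x\rangle+\sigma^4w(P).$$
Since $\|\mathbf 1_T\|^2\le w(P)$, the average of $\langle G,\mathbf 1_T-x\rangle$ over the iterations is at most $\sigma^2w(P)$. Its expectation is at most $11\epsilon$.

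Put $S'=Z\cup A\cup X$. Apply Lemma 3 in each iteration, then Lemma 1 to the random partition, and finally Lemma 6:
$$\begin{aligned}\tfrac94\mathbb E[g(S')]&\ge\mathbb E[h(T)+h(\emptyset)]-11\epsilon\\&\ge(1-2\sigma)\,\mathbb E[g(Z\cup Q_U)+g(Z)]-11\epsilon\\&\ge g(Q)+g(\emptyset)-30\epsilon .\end{aligned}$$

Given the state of its iteration, $c(X)$ has mean at most $1+3\epsilon-c(Z)$ and variance at most $2\delta$. Also $\mathbb E[c(A)]\le2\sigma/\rho=2\epsilon$. Hence
$$\mathbb E\big[(c(S')-1+\delta)^+\big]\le5\epsilon+\delta+\sqrt{2\delta}\le5.5\epsilon .$$
By Lemma 2, trimming loses at most $6\epsilon$ in expectation. Finally, $30+\frac94\cdot6\le44$. ∎

Two more lemmas handle the expensive elements and the unknown scale. Their proofs are in the Appendix.

**Lemma 8.** *If $\Gamma\ge\mathsf{OPT}(V')$, then the output $S$ of $\mathsf{Core}(V',\Gamma)$ satisfies $\mathbb E[f(S)]\ge\frac49\mathsf{OPT}(V')-21\epsilon\Gamma$.*

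**Lemma 9.** *$\mathsf{Reduce}$ uses $O(\log\log n)$ rounds and $O(n)$ expected queries. Its output always satisfies $\Delta\le\Phi\le4\,\mathsf{OPT}$. Moreover,*
$$\mathbb E|V_0|=O(n/\log n),\qquad \mathbb E[\mathsf{OPT}(V_0)]\ge(1-2\epsilon)\mathsf{OPT}-\frac4\epsilon\,\mathbb E[\Phi].$$

**Theorem 4.1.** *Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer, and let $n$ be sufficiently large. Algorithm 1, with a suitable query cutoff, always uses at most $(1+3\epsilon)\ln n/\ln\ln n$ adaptive rounds and $O(n)$ queries. It returns a feasible set $S$ with*
$$\mathbb E[f(S)]\ge\Big(\frac49-46\epsilon\Big)\mathsf{OPT}.$$

*Proof.* Trimming ensures feasibility for every guess $\Gamma$.

The sieve calls on a branch take $qR$ rounds. All other steps, including $\mathsf{Reduce}$, take $O(\log\log n)$ rounds. By (2) and $q=(1+\epsilon)a$, the total is at most
$$\Big(\frac{1+\epsilon}{1-\epsilon}+o(1)\Big)\frac{\ln n}{\ln\ln n}\le(1+3\epsilon)\frac{\ln n}{\ln\ln n}.$$

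The size of $\mathcal H$, the number of branches and the number of iterations of $\mathsf{Boost}$ depend only on $\epsilon$. Lemma 4 does not require normalization. So $\mathsf{Core}(V',\Gamma)$ makes $O(|V'|+1)$ expected queries for every $\Gamma>0$. With Lemma 9, Algorithm 1 makes at most $Cn$ expected queries, where $C$ depends only on $\epsilon$.

For the approximation, note that $\Delta\le\mathsf{OPT}\le n\Delta$. We may assume $\Delta>0$.

**Case 1: $\mathbb E[\Phi]\ge\epsilon^2\mathsf{OPT}$.** Since $\Phi\le4\,\mathsf{OPT}$, each copy of $\mathsf{Reduce}$ has $\Phi\ge\epsilon^2\mathsf{OPT}/2$ with probability at least $\epsilon^2/8$. With probability at least $1-\epsilon$, some copy does. In that event, one of the guesses used on $V$ lies in $[\mathsf{OPT},2\,\mathsf{OPT}]$. Lemma 8 gives expected value at least $(4/9-43\epsilon)\mathsf{OPT}$.

**Case 2: $\mathbb E[\Phi]<\epsilon^2\mathsf{OPT}$.** Lemma 9 gives $\mathbb E[\mathsf{OPT}(V_0)]\ge(1-6\epsilon)\mathsf{OPT}$. One of the guesses used on $V_0$ lies in $[\mathsf{OPT},2\,\mathsf{OPT}]$. Lemma 8 gives expected value at least $(4/9-45\epsilon)\mathsf{OPT}$.

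Finally, stop and return $\emptyset$ if the number of queries would exceed $Cn/\epsilon$. This happens with probability at most $\epsilon$, so it costs at most $\epsilon\,\mathsf{OPT}$. ∎

Rescaling $\epsilon$ gives the last row of Table 1.

## 5 Optimality of the Complexities

For completeness we verify the matching lower bounds. The round bound uses the layered construction of Balkanski and Singer [6], with parameters chosen to expose the leading constant.

**Proposition 5.1.** *Any randomized constant-factor algorithm for SMK needs $\Omega(n)$ queries. If it makes polynomially many queries, it needs $(1-o(1))\ln n/\ln\ln n$ rounds.*

*Proof.* Fix an integer $\gamma$ such that $2/\gamma$ is below the claimed ratio. All costs are $1$. We use random instances, so we may fix the algorithm's coins.

For the query bound, take $B=1$ and $f(S)=\min\{1,|S|/\gamma+\mathbf 1[e^*\in S]\}$ with $e^*$ uniformly random. Queries of size at least $\gamma$ always return $1$. With $o(n)$ queries, all smaller queries and the output miss $e^*$ with probability $1-o(1)$. The output then has value at most $1/\gamma$, while $\mathsf{OPT}=1$.

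For the round bound, put $s=r^2$, $B=\gamma(r+1)s$ and $\Lambda=2\gamma^2(r+1)$, where $r$ is the largest integer with $B\Lambda^r\le n$. Then $r=(1+o(1))\ln n/\ln\ln n$. Choose a uniformly random chain $V=N_0\supset N_1\supset\dots\supset N_r$ with $|N_i|=B\Lambda^{r-i}$ for $i\ge1$. Define
$$\psi(S)=\min\Big\{B,\ |S\cap N_r|+\sum_{i=1}^r\min\{s,|S\cap(N_{i-1}\setminus N_i)|\}\Big\},$$
$$f(S)=B-(B-\psi(S))\Big(1-\frac{|S|}{\gamma B}\Big)^+ .$$
A product of non-negative, non-increasing supermodular functions is supermodular. So $f$ is non-negative and submodular, and $\mathsf{OPT}=f(N_r)=B$.

Let $f_i$ be defined in the same way, with $|S\cap N_i|$ in place of $|S\cap N_r|$ and the sum stopped at $i$. It depends only on $N_1,\dots,N_i$. It agrees with $f$ whenever $|S|\ge\gamma B$ or $|S\cap N_i|\le s$.

Run an algorithm with $r-1$ rounds, answering round $i$ by $f_i$ and treating its output as round $r$. The queries of round $i$ depend only on $N_1,\dots,N_{i-1}$. For such a query with $|S|<\gamma B$, the variable $|S\cap N_i|$ is hypergeometric with mean at most $s/2$. It exceeds $s$ with probability at most $e^{-s/6}=n^{-\omega(1)}$.

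With probability $1-o(1)$, this run therefore agrees with the run on $f$, and its output has value at most $(r+1)s+B/\gamma=2B/\gamma$. ∎

## 6 Conclusions

Non-monotone SMK admits factor $9/4+\epsilon$ with linearly many queries and, up to a factor $1+\epsilon$, the fewest rounds that any constant-factor algorithm can use. We leave open whether the best sequential factor is attainable in as few rounds, and whether the dependence on $1/\epsilon$ can be made polynomial.

# Appendix

## A Reduce Algorithm

The procedure maintains a list $L$, a set $Y$ and a number $\Phi$. An element $e\in L$ is *live* if it has not been drawn and $f(e\mid Y)>\Phi c(e)/B$. Since $Y$ and $\Phi$ only grow, an element that is not live never becomes live.

**Algorithm 6: $\mathsf{Reduce}$**

1. Set $L=V$, $Y=\emptyset$ and $\Phi=\Delta$.
2. Repeat $\lceil\log_{3/2}\ln n\rceil$ times, or until $L=\emptyset$:
   1. Choose $\lceil n^{1/4}\rceil$ independent uniform *probes* from $L$.
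   2. While more than half of the probes are live, draw an undrawn $e\in L$ with probability proportional to $1/c(e)$. Record $\mu_e=f(e\mid Y)$, and mark $e$ with probability $\epsilon$. If $e$ is marked, add it to $Y$. If it is marked and was live, also add $\mu_e$ to $\Phi$.
   3. Replace $L$ by its live elements.
3. Return $\Phi$ and $V_0=L$.

### A.1 Proof of Lemma 9

**Rounds and queries.** Each iteration can be simulated in four rounds. Sample the full drawing order and the marks in advance. One round of $O(|L|)$ prefix queries then determines $Y$ and $\Phi$ after every draw.

By monotonicity of liveness, two more rounds find the stopping point. First test the probes at every $\lceil\sqrt n\rceil$-th position, and then at each position of the relevant interval. These rounds use $O(n^{3/4})$ queries. A fourth round filters $L$.

Call a run *good* if, in every iteration and at every position, the live fraction of the probes is within $1/6$ of the live fraction of $L$. The probes are independent of the order and the marks. Hoeffding's inequality and a union bound show that the run is good with probability $1-n^{-\omega(1)}$.

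In a good run, each iteration retains at most two thirds of $L$. This proves the bounds on queries and on $\mathbb E|V_0|$. Also, in a good run at least one third of $L$ is live before every draw.

**Upper bound on $\Phi$.** List the drawn elements that were live and marked, in order. By submodularity, any subset of them has value at least the sum of its recorded gains. If the whole list is feasible, then $\Phi\le\Delta+\mathsf{OPT}$.

Otherwise, take the shortest suffix of cost greater than $B$. It consists of one element and a feasible set, so its total gain is at most $2\,\mathsf{OPT}$. By liveness, this gain exceeds the value of $\Phi$ just before the suffix. Hence $\Phi\le4\,\mathsf{OPT}$.

**Value retained.** Let $O$ be optimal. Each element enters $Y$ with probability at most $\epsilon$, so Lemma 1 gives $\mathbb E[f(O\cup Y)]\ge(1-\epsilon)\mathsf{OPT}$.

Start from $O\cap V_0$, add $Y$ in order, and then add the rest of $O$. A drawn element contributes at most $\mu_e^+$. An undrawn element removed from $L$ contributes at most $\Phi c(e)/B$. Thus
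$$f(O\cup Y)\le f(O\cap V_0)+\sum_{e\text{ drawn}}\mu_e^++\Phi.\tag{5}$$

Each mark is independent of the draw and of the past. So the live draws contribute $\mathbb E[\Phi-\Delta]/\epsilon$ in expectation to the sum.

For the other draws, condition on a history in which at least one third of $L$ is live. The product of an undrawn element's cost and its drawing probability is the same for all undrawn elements. Hence the next draw $e$ satisfies
$$\mathbb E\big[c(e)\mathbf 1[e\text{ not live}]\big]\le2\,\mathbb E\big[c(e)\mathbf 1[e\text{ live}]\big].$$
Multiply by the current $\Phi/B$ and use the definition of liveness. The expected non-live contribution of this draw is at most twice its expected live contribution.

Histories with a smaller live fraction lead to a draw only in runs that are not good. They contribute at most $4n\,\mathsf{OPT}\cdot n^{-\omega(1)}\le\epsilon\,\mathsf{OPT}$ in expectation. The sum in (5) therefore has expectation at most $3\mathbb E[\Phi]/\epsilon+\epsilon\,\mathsf{OPT}$. Since $O\cap V_0$ is feasible, the lemma follows. ∎

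## B Missing Proofs of Sections 3 and 4

### B.1 Proof of Lemma 3

We use the hybrid sets of the double greedy analysis [8]. Define
$$T_i=X_i\cup(T\cap\{i+1,\dots,s\}),\qquad Y_i=X_i\cup\{i+1,\dots,s\}.$$
Then $T_0=T$ and $T_s=Y_s=X$. Let $u_i\ge v_i$ be the two marginal gains in (1), and put $t_i=\mathbf 1[i\in T]$ and $\kappa_i=x_i(1-x_i)$.

Condition on $X_{i-1}$. The gain of $i$ on $T_{i-1}\setminus\{i\}$ lies in $[v_i,u_i]$. Using $x_i(1-p_i)=p_i$, we obtain
$$\begin{aligned}\mathbb E[h(T_{i-1})-h(T_i)\mid X_{i-1}]&\le t_i(1-p_i)u_i-(1-t_i)p_iv_i\\&=p_iu_i-\kappa_i(1-p_i)v_i+(t_i-x_i)G_i .\end{aligned}$$
The conditional expectation of $h(X_i)-h(X_{i-1})$ is $p_iu_i$, and that of $h(Y_i)-h(Y_{i-1})$ is $-(1-p_i)v_i$. Summing over $i$ gives
$$h(T)+h(\emptyset)\le2\mathbb E[h(X)]+\sum_i\kappa_i\,\mathbb E[h(Y_i)-h(Y_{i-1})]+\mathbb E\langle G,\mathbf 1_T-x\rangle .$$
Since $0\le\kappa_1\le\dots\le\kappa_s\le1/4$ and $h\ge0$, summation by parts bounds the middle sum by $\frac14\mathbb E[h(X)]$. ∎

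### B.2 Proof of Lemma 8

Sort an optimal solution $O\subseteq V'$ by non-increasing cost, and split it into consecutive batches of $1/\delta$ elements. Append empty batches if necessary. Apply Lemma 1 to the removal of a random one of the first $1/\epsilon$ batches. This shows that removing some such batch leaves a set $O'$ with $f(O')\ge(1-\epsilon)f(O)$.

Let $O^h=\{o_1,\dots,o_\ell\}$ be the elements before that batch, and let $O^l$ be those after it. Then $\ell\le\epsilon^{-4}$. If $O^l\ne\emptyset$, the removed batch is full. Consequently,
$$c(o)\le\delta\,(B-c(O^h))\quad\text{for every }o\in O^l.\tag{6}$$

We construct $H_0=\emptyset,H_1,\dots,H_\ell$ in $\mathcal H$. If $f(o_i\mid H_{i-1})\le0$, put $H_i=H_{i-1}$. Otherwise this gain lies in $(0,\Gamma]$. Round it down to a multiple $v$ of $\epsilon^5\Gamma$, and consider the list formed for $H_{i-1}$ and $v$.

- If the list contains $o_i$, put $H_i=H_{i-1}\cup\{o_i\}$.
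- Otherwise it has $\epsilon^{-5}$ elements, each of cost at most $c(o_i)$. Lemma 1, applied to a uniformly random member, shows that some member $e$ satisfies $f(O'\cup H_{i-1}\cup\{e\})\ge(1-\epsilon^5)f(O'\cup H_{i-1})$. Put $H_i=H_{i-1}\cup\{e\}$.

The set $H=H_\ell$ satisfies
$$c(H)\le c(O^h),\qquad f(O'\cup H)\ge(1-2\epsilon)f(O),\qquad \sum_if(o_i\mid H_{i-1})^+\le f(H)+\epsilon\Gamma .$$
Submodularity gives $f(O'\cup H)\le f(O^l\cup H)+\sum_if(o_i\mid H_{i-1})^+$. Hence
$$f(O^l\cup H)+f(H)\ge\mathsf{OPT}(V')-3\epsilon\Gamma.\tag{7}$$

Consider the instance built from $H$. By (6), the set $Q=O^l\setminus H$ lies in $N$, and its original cost is at most $B'$. If $N=\emptyset$, then (7) gives $2f(H)\ge\mathsf{OPT}(V')-3\epsilon\Gamma$, which suffices.

Otherwise the light instance is normalized, because $\Gamma\ge\mathsf{OPT}(V')$. Lemma 7 and (7) give
$$\tfrac94\,\mathbb E[f(H\cup S_H)]\ge\mathsf{OPT}(V')-47\epsilon\Gamma .$$
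Multiplying by $4/9$ proves the lemma. ∎
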